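# Selective Hashing without Density Assumptions: How Many Copies Turn Radius Search into k-NN Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selective hashing answers $k$-nearest neighbor ($k$-NN) queries with a black-box radius index, and stores each point at only one radius. Its known guarantee requires Poisson data and smooth data and query densities. We remove these assumptions and determine how many copies of a point are then needed. For a radius index with approximation ratio $c$, let $\gamma_m>1$ solve $\gamma^m(\gamma-1)=c\gamma+1$. For every fixed $\gamma>\gamma_m$, we give a static structure with $m+o(1)$ copies per point that works for every metric space, dataset, query and $k$. It returns each exact neighbor with the recall $1-\delta$ of the black box, less $1/n$. With probability at least $1-2\delta-1/n$, its number of distance computations is comparable to the bound for one radius search at $\gamma$ times the distance of the $2k$-th neighbor. Apart from an additive polylogarithmic term, the expected overhead is $m+o(1)$ when $c\ge2-1/\gamma$, and polylogarithmic otherwise. The threshold is exact: for $\gamma<\gamma_m$ and $k=1$, every black-box scheme with this recall needs $m+1-o(1)$ copies per point or has polynomial overhead.

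## 1. INTRODUCTION

Locality sensitive hashing (LSH) [9] finds the points within a distance $r$ of a query, where $r$ is chosen when the index is built. A $k$-NN query comes with no such distance. The appropriate radius is the distance $d_k(q)$ from the query $q$ to its $k$-th neighbor, and it changes from query to query. Indexing the data at many radii solves this problem but multiplies the storage, which is already the main expense of LSH.

Gao, Jagadish, Ooi and Wang [5] proposed *selective hashing*, in which each point is stored at one radius, chosen from the density around it. Their main theorem compares its cost with a radius search at distance $d_{c_1k}(q)$. For recall $1-\delta$, the overhead is $c_2=1+\log3/\log(1/\delta)$. The theorem assumes that the data come from a Poisson process, that the data density varies slowly, and that the ratio of query density to data density varies slowly. The underlying count is an average over queries, and $k$ is fixed when the index is built.

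Worst-case reductions to radius search are also known. Those in [6, 7] return an approximate nearest neighbor and use polylogarithmically many copies per point. Sabharwal, Sharma and Sen [13] lower the total size to linear, again for approximate search. Arthur and Oudot [1] obtain exact answers at an output-sensitive cost, with polylogarithmically many copies. These results do not tell us whether one copy, or two, can suffice for exact $k$-NN search in the worst case.

We answer this question for every number of copies. Our benchmark is a radius search at distance $\gamma\,d_K(q)$, where $K\ge k$. We call $\gamma$ the *stretch*. The contributions are the following.

- We prove a selective hashing theorem with no assumption on the data or the query. For any stretch $\gamma>\gamma_m$, all but an $o(1)$ fraction of the points are stored in exactly $m$ indices, and there are $(m+o(1))n$ copies in total. One structure serves every $k$. In particular, for $c\ge2$, one copy gives stretch $c+2$ and overhead $1+o(1)$, up to an additive $O(\log^4n)$. For $K=2k$, the cost bound holds with probability at least $1-2\delta-1/n$ (Section 4.3).

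- When $k\gg\log^3n$ and recall is averaged over the $k$ neighbors, we lower the required stretch to a value independent of $c$. One copy then gives any stretch above 2, and $o(n)$ copies in total give any stretch above 3 (Section 4.4).

- We prove that $\gamma_m$ is the exact threshold for black-box schemes that must handle $k=1$, even with unlimited auxiliary storage. We also show that stretch 1, which is the form of the guarantee in [5], cannot be achieved in the worst case with $O(n)$ copies, for any constants $k$ and $c_1$ (Section 5).

The results are theoretical. We measure cost in distance computations, as the check rate of [5] does. Our structure is static, and its construction uses all pairwise distances.

## 2. PRELIMINARIES

The dataset $O$ consists of $n$ distinct points in a metric space with distance $d$. We write $B(q,r)=\{p\in O:d(p,q)\le r\}$. Ties are broken by a fixed order on $O$, and a data point is its own first neighbor. A query is any point of the space, chosen independently of the randomness of the structure.

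**DEFINITION 1. (Radius Index)** *Fix $c\ge1$, $\delta\in[0,1/2]$ and $P_b\in[0,1]$. For $A\subseteq O$ and $r>0$, a radius index $\mathcal G(A,r)$ is a randomized structure that assigns to each query $q$ a list of distinct points of $A$, readable one entry at a time. For every $p\in A$:*

- *if $d(p,q)\le r$, then $p$ is listed with probability at least $1-\delta$;*
- *if $d(p,q)>cr$, then $p$ is listed with probability at most $P_b$.*

*Different indices are independent.*

This is the black box of [5, Lemma 1], and a group of LSH tables implements it. Entries of one list need not be independent. An entry is *genuine* if it is within $cr$ of $q$, and a *false positive* otherwise.

**DEFINITION 2. (Load and Cost)** *The load of a collection of indices $\mathcal G(A_j,r_j)$ is $\sum_j|A_j|$. To check a point is to compute its distance to $q$. The cost of a query is the number of distinct points checked.*

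Our algorithms check every entry they read. A single index $\mathcal G(O,r)$ has load $n$, and Definition 1 bounds its expected cost by
$$|B(q,cr)|+P_b\,n. \tag{1}$$
This is the bound with which we compare.

**DEFINITION 3. (Critical Stretch)** *For an integer $m\ge1$, $\gamma_m$ is the solution in $(1,\infty)$ of*
$$\gamma^m(\gamma-1)=c\gamma+1. \tag{2}$$
*We also set $\gamma_0=\infty$.*

The solution is unique because $\gamma^m(\gamma-1)/(c\gamma+1)$ increases from 0 to $\infty$. The values $\gamma_m$ decrease to 1, starting from
$$\gamma_1=\tfrac12\Big(c+1+\sqrt{(c+1)^2+4}\Big)<c+2.$$
For $c=2$ we have $\gamma_1\approx3.303$, $\gamma_2\approx2.148$ and $\gamma_4\approx1.618$.

Throughout, $c$, $m$ and $\gamma$ are constants and $n$ is sufficiently large, while $P_b$ may depend on $n$. Hidden constants do not depend on the metric, the ratio of largest to smallest distance, $q$, $k$ or $K$.

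## 3. THE MULTI-COPY FRAMEWORK

We keep the central idea of [5]: the radius at which a point is stored depends on its own neighborhood. We add a small set of *anchors*. Every other point $p$ has a local scale $g$ and follows an anchor within distance $g$. Anchors are rare enough to be indexed at every radius that matters.

Suppose that we want all points within distance $t$ of the query, and can afford radii up to $\gamma t$. There are three regimes for $p$.

If $t\ge g/(\gamma-1)$, no copy of $p$ is needed. When $p$ is within $t$ of the query, its anchor is within $t+g\le\gamma t$, so we can reach $p$ through the anchor.

If $t\le g/(c\gamma+1)$, a copy at radius $r=\gamma g/(c\gamma+1)$ suffices, although this radius may be far larger than we can afford. When $p$ is within $t$ of the query, every genuine entry is within $t+cr\le g$ of $p$. The scales will be chosen so that the index holds few such points. Hence a list with many genuine entries can be abandoned safely.

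Between these regimes, $t$ ranges over a factor of $(c\gamma+1)/(\gamma-1)$. Each copy covers a factor $\gamma$, and the lowest copy is the one just described. This explains equation (2). The next section turns the outline into an algorithm that does not know $t$.

## 4. ALGORITHM AND ANALYSIS

Fix $m\ge1$ and $\gamma>\gamma_m$, and put $\alpha=\gamma_m$. Choose $b>1$ such that $\alpha$ is an integer power of $b$ and $\alpha b^3\le\gamma$. Let
$$\Gamma=\{b^i:i\in\mathbb Z\},\qquad s=\lceil\log_2n\rceil^3,\qquad F=9c^2n.$$

### 4.1 Local Scales

In place of density estimation, we use the quorum clustering of Carmi et al. [3], which Har-Peled and Kumar [8] applied to $k$-NN distances.

While at least $s$ points remain, find the smallest ball that is centered at a remaining point and contains at least $s$ remaining points. Remove $s$ of these points, including the center, as a *group*. For each member $p$, let $\Delta(p)$ be the radius of the ball. The set $Z$ of anchors consists of the centers and the points left at the end. Thus $|Z|\le n/s+s$.

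**DEFINITION 4. (Local Scale)** *A point $p\notin Z$ is a follower, with scale*
$$g(p)=\min\{\Delta(p),\,2d(p,Z)\}.$$
*If $\Delta(p)\le2d(p,Z)$, then $p$ is native and its anchor $z(p)$ is the center of its group. Otherwise $p$ is adopted and $z(p)$ is its nearest anchor.*

An anchor has at most $s-1$ native followers. Every follower satisfies
$$0<d(p,z(p))\le g(p)\le2d(p,Z). \tag{3}$$

**LEMMA 1 (SPARSITY).** *Let $x>0$ and let $p$ be a follower with $g(p)>x$. Then $B(p,x)$ contains fewer than $s$ followers of scale greater than $x$.*

PROOF. Suppose that it contains at least $s$ of them, and let $p'$ be one that is removed first. At the start of that round all of them remain, including $p$. So the ball of radius $x$ around $p$ is a candidate in that round. Hence $g(p')\le\Delta(p')\le x$, a contradiction. □

### 4.2 Searching the Anchors

This subsection adapts the connected-component technique of Har-Peled [6] and of Har-Peled, Indyk and Motwani [7]. We give proofs because we need specific load and reporting bounds.

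A *reliable index* consists of $\lceil2\log_2n\rceil$ independent indices on the same set and radius, with their lists concatenated. It misses a given point within its radius with probability at most $n^{-2}$. For a fixed query, let $\mathcal E$ be the event that no reliable index misses any such point.

#### 4.2.1 Coarse Location

**LEMMA 2.** *There are reliable indices, on sets of total size $O(|Z|\log n)$, and a procedure that returns an anchor $z_0$, such that $d(q,z_0)\le F\,d(q,Z)$ on $\mathcal E$. The procedure opens $O(\log n)$ reliable indices and checks $O(\log n)$ points besides false positives.*

PROOF. We recurse on sets $Y\subseteq Z$, starting from $Z$. If $|Y|\le2$, check $Y$ and return its point closest to $q$.

Otherwise take a minimum spanning tree of $Y$, with $\ell=|Y|-1$ edges. Delete its $\lceil\ell/2\rceil$ longest edges, and let $w$ be the smallest deleted length. Different components are at distance at least $w$, and each has diameter at most $\lfloor\ell/2\rfloor w$. Let $Y'$ contain one point of each component. Build reliable indices on $Y$ with radii $w/(3c)$ and $nw$, and recurse on $Y'$ and on each component.

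The edge counts of the subproblems sum to $\ell$, and each is at most $\lceil\ell/2\rceil$. So the depth is $O(\log n)$, and the indexed sets at each depth have total size $O(|Z|)$.

A query reads each of the two lists up to its first genuine entry. On $\mathcal E$ there are three cases.

1. The first list has a genuine entry $x$. Then $d(q,x)\le w/3$, so the point of $Y$ nearest to $q$ is within $2w/3$ of $x$ and lies in the same component. Continue in that component.
2. Only the second list has a genuine entry $x$. Then $d(q,Y)>w/(3c)$, so $d(q,x)\le cnw<3c^2n\,d(q,Y)$. Return $x$.
3. Neither list has one. Then $d(q,Y)>nw$, so $d(q,Y')\le(1+\lfloor\ell/2\rfloor/n)\,d(q,Y)$. Continue in $Y'$.

In the third case the edge count drops by $\lfloor\ell/2\rfloor$. These drops sum to less than $n$, so the factors lost in that case multiply to at most $e<3$. The total factor is at most $9c^2n$. □

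#### 4.2.2 Anchor Reporting

**LEMMA 3.** *There are reliable indices, on sets of total size $O(|Z|\log n)$, that support a procedure* ANCHORS$(r)$ *for every $r\in\Gamma$. Given $z_0$, it opens at most one reliable index, and on $\mathcal E$ it checks every anchor in $B(q,r)$. Apart from false positives and one extra point, it checks only anchors in $B(q,cb^2r)$.*

PROOF. Join two anchors if their distance is at most $(b-1)r/n$, and call the connected components the *clusters* at scale $r$. Each has diameter at most $(b-1)r$ and is represented by its first member. The *gap* of a cluster is its distance to the rest of $Z$, or $\infty$ if the cluster is $Z$. A cluster is *active* if its gap is at most $(F+1)r$. If there are active clusters, store their representatives in a reliable index of radius $br$.

The clusters over all scales form a laminar family of fewer than $2|Z|$ sets. A set with gap $w$ is an active cluster only when $(b-1)r/n<w\le(F+1)r$. This holds for $O(\log n)$ values $r\in\Gamma$, which proves the size bound.

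The procedure reads the whole list at scale $r$. As its extra point, it checks the representative of the cluster containing $z_0$. Whenever one of these representatives is within $br$ of $q$, it checks the entire cluster. Genuine entries are within $cbr$ of $q$, and members of checked clusters are within $(2b-1)r\le b^2r$.

Now assume $\mathcal E$ and let $z\in Z\cap B(q,r)$. Its representative is within $br$ of $q$, and is listed if the cluster is active. If the cluster is inactive, then $d(z,z_0)\le r+Fr$ is less than its gap. So it is the cluster of $z_0$, and its representative is again checked. □

The sets in Lemmas 2 and 3 have total size $O(n/\log^2n)\le n$. Therefore
$$\Pr(\mathcal E)\ge1-1/n,$$
and the reliable indices have load $O(n/\log n)$, counting repetitions.

#### 4.2.3 Search Window

Let $w_k$ be the least $w\ge0$ such that the component of $z_0$ has at least $k$ points in the graph joining data points at distance at most $w$. It can be read from the single-linkage tree of $O$. Put
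$$D=d(q,Z),\qquad u=d(q,z_0)+nw_k,\qquad W=c\alpha b^2+b\alpha^m(\alpha-1).$$
If $u=0$, then $k=1$ and $q=z_0$, and we return $z_0$. Assume from now on that $u>0$.

Let $t_{\rm lo}$ be the largest element of $\Gamma$ below $u/(3nFW)$. Let $t_{\rm hi}$ be the smallest element of $\Gamma$ that is at least $u$. The elements of $\Gamma\cap[t_{\rm lo},t_{\rm hi}]$ are the *stages*.

**LEMMA 4.** *There are $O(\log n)$ stages, and $t_{\rm hi}\ge d_k(q)$. On $\mathcal E$, either $t_{\rm lo}<d_k(q)$ or $t_{\rm lo}<D/W$.*

PROOF. The ratio $t_{\rm hi}/t_{\rm lo}$ is $O(n^2)$. We have $w_k\le d_k(z_0)\le nw_k$ and $|d_k(q)-d_k(z_0)|\le d(q,z_0)$, so $d_k(q)\le u$. On $\mathcal E$, the same inequalities and Lemma 2 give
$$u\le(n+1)\,d(q,z_0)+n\,d_k(q)\le3nF\max\{D,d_k(q)\}.$$
Hence $t_{\rm lo}<\max\{D,d_k(q)\}/W$. The claim follows because $W>1$. □

### 4.3 Radius Selection

#### 4.3.1 Selection and Query Algorithms

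The *level* of a follower $p$ is the value $R(p)\in\Gamma$ determined by
$$(\alpha-1)R(p)<g(p)\le b(\alpha-1)R(p). \tag{4}$$
Let $A_R$ be the set of followers of level $R$.

**Algorithm 1: INDEX**

1. Compute the anchors, scales and levels.
2. Build the structures of Section 4.2.
3. For each nonempty $A_R$, build the $m$ *level indices* $\mathcal G(A_R,R\alpha^{-j})$, for $j=0,\dots,m-1$.

Every follower is stored in exactly $m$ indices. The trees and follower lists take $O(n)$ further words.

**Algorithm 2: QUERY**

Compute $z_0$ and the stages, and put $R_{\max}=4t_{\rm hi}/(\alpha-1)$. For each stage $t$, in increasing order, perform the following steps.

- **(A)** Run ANCHORS$(\alpha t)$. For each anchor $z$ that it finds within $\alpha t$ of $q$, check the followers $p$ of $z$ with $R(p)<t$ and $d(p,z)\ge d(q,z)-t$.
- **(B)** For each level $R$ with $t\le R<\alpha^mt$, read the whole list of the index of $A_R$ whose radius lies in $[t,\alpha t)$.
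- **(C)** For each level $R$ with $\alpha^mt\le R\le R_{\max}$, read the list of $\mathcal G(A_R,R\alpha^{1-m})$ from its beginning, until it ends or $s$ genuine entries have appeared.
- **(D)** Stop if at least $k$ checked points are within $t$ of $q$.

On stopping, or after the last stage, return the $k$ closest checked points (all of them if there are fewer).

Lists and distances are cached across stages. In step (A), the eligible followers can be found without scanning the others. If the native and the adopted followers of $z$ are sorted separately by distance to $z$, the eligible ones form an interval in each list.

**LEMMA 5 (COVERAGE).** *Assume $\mathcal E$, suppose that stage $t$ is executed, and let $p\in B(q,t)$. If $p$ is an anchor or $R(p)<t$, then $p$ is checked. Otherwise the stage opens an index of $A_{R(p)}$ whose radius is at least $t$ and depends only on $t$ and $R(p)$. If $p$ is on the list of that index, then $p$ is checked.*

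PROOF. Anchors are covered by Lemma 3.

If $R(p)<t$, then $bR(p)\le t$, so (4) gives $g(p)\le(\alpha-1)t$. Thus
$$d(q,z(p))\le t+d(p,z(p))\le\alpha t.$$
Step (A) finds $z(p)$, and $p$ passes both of its tests.

If $t\le R(p)<\alpha^mt$, step (B) reads the whole list.

Finally, let $R=R(p)\ge\alpha^mt$. By (3) and (4),
$$(\alpha-1)R<2d(p,Z)\le2\big(t+d(q,z_0)\big)\le4t_{\rm hi}.$$
So step (C) opens the index of radius $r=R\alpha^{1-m}\ge\alpha t$. By (2), every genuine entry $x$ satisfies
$$d(p,x)\le t+cr\le R\alpha^{-m}(1+c\alpha)=(\alpha-1)R.$$
All points of $A_R$ have scale greater than $(\alpha-1)R$. By Lemma 1 there are fewer than $s$ genuine entries, so the whole list is read. □

#### 4.3.2 Cost Analysis

Let $X$ be the total number of false positives for $q$ in all indices, whether they are read or not. By Definition 1, $\mathbb E X$ is at most $P_b$ times the load. This bound is unaffected by the adaptive choices of the algorithm.

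Call a checked point *incidental* if it is a false positive, is checked in Lemma 2, is the extra point in Lemma 3, or is a genuine entry read in step (C). Only $O(\log n)$ levels lie between $t_{\rm lo}$ and $R_{\max}$. For each of them, step (C) always reads the same prefix of the same list. Hence a query has at most
$$X+O(s\log n)=X+O(\log^4n) \tag{5}$$
incidental points.

**LEMMA 6 (COST OF A STAGE).** *Every non-incidental point checked at stage $t$ either lies in $B(q,c\alpha b^2t)$, or lies in $B(q,(2\alpha-1)t)$ and is a native follower of an anchor in $B(q,\alpha t)$. If $t<D/W$, every point checked at stage $t$ is incidental.*

PROOF. Non-incidental anchors lie in $B(q,c\alpha b^2t)$ by Lemma 3. Genuine entries in step (B) lie in $B(q,c\alpha t)$.

A follower $p$ checked in step (A) has $g(p)\le(\alpha-1)t$, and
$$d(q,p)\le d(q,z(p))+d(p,z(p))\le t+2d(p,z(p)).$$
If $p$ is adopted, the right side equals $t+g(p)\le\alpha t$. If $p$ is native, it is at most $(2\alpha-1)t$.

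Now let $t<D/W$. No anchor lies in $B(q,c\alpha b^2t)$, so step (A) checks only incidental points. A genuine entry $p$ in step (B) would give
$$D\le d(q,p)+g(p)\le c\alpha t+b(\alpha-1)\alpha^mt\le Wt,$$
which is impossible. □

**THEOREM 1 (EFFECTIVENESS WITHOUT DENSITY ASSUMPTIONS).** *Fix $c\ge1$, $m\ge1$ and $\gamma>\gamma_m$. Let $\theta=1$ if $c\ge2-1/\gamma$, and $\theta=\lceil\log_2n\rceil^3$ otherwise. For every dataset in every metric space, every query $q$ and every $1\le k\le n$, Algorithms 1 and 2 satisfy the following.*

*(i) The load is $(m+O(1/\log n))\,n$. All but $O(n/\log^3n)$ points are stored in exactly $m$ indices. A query opens $O(\log^2n)$ indices.*

*(ii) Each of the $k$ nearest neighbors of $q$ is returned with probability at least $1-\delta-1/n$.*

*(iii) For each $K$ with $k\le K\le n$, with probability at least $1-\frac{\delta K}{K-k+1}-\frac1n$, the cost is at most*
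$$\theta\,\big|B\big(q,c\gamma\,d_K(q)\big)\big|+X+O(\log^4n), \tag{6}$$
*where $\mathbb EX\le(m+O(1/\log n))\,P_b\,n$. For $K=k$, the output is exact on the same event.*

PROOF. (i) The level indices have load $m(n-|Z|)$, and the reliable indices have load $O(n/\log n)$. A query opens the indices of $O(\log n)$ levels and $O(\log n)$ reliable indices.

For the other parts, fix any outcome of the reliable indices in $\mathcal E$. This fixes the stages and leaves the distribution of the level indices unchanged.

(ii) By Lemma 4 there is a first stage $t\ge d_k(q)$. Step (D) cannot stop at an earlier stage, so stage $t$ is executed. By Lemma 5, each of the $k$ nearest neighbors is checked with probability at least $1-\delta$. Once checked, it is returned. Multiplying by $\Pr(\mathcal E)$ proves (ii).

(iii) Let $\tau$ be the first stage that is at least $d_K(q)$, or $t_{\rm hi}$ if there is none. In the latter case, no stage after $\tau$ exists.

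In the former case, call one of the $K$ nearest neighbors *missed* if it is absent from the list that Lemma 5 assigns to it at stage $\tau$. This is defined whether or not that stage is reached. The expected number of missed points is at most $\delta K$. By Markov's inequality, with probability at least $1-\delta K/(K-k+1)$, at most $K-k$ points are missed. The algorithm then stops by stage $\tau$. When $K=k$, stage $\tau$ is reached and nothing is missed, so the output is exact.

Consider any stage $t\le\tau$. We claim that $t<b\,d_K(q)$ or $t<D/W$. This is clear if $t<d_K(q)$. Otherwise $t=\tau$. If $t>t_{\rm lo}$, then $t/b<d_K(q)$ by the choice of $\tau$. If $t=t_{\rm lo}$, then $t_{\rm lo}\ge d_k(q)$, and Lemma 4 gives $t<D/W$.

Write $B^*=B(q,c\gamma\,d_K(q))$. By Lemma 6, a stage with $t<D/W$ checks only incidental points. At the other stages, $c\alpha b^2t\le c\gamma\,d_K(q)$. So each non-incidental point is in $B^*$ or is a native follower of an anchor in $B^*$. There are at most $s|B^*|$ such points.

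If $c\ge2-1/\gamma$, then $2\alpha-1\le c\alpha$. By Lemma 6, the checked native followers are then in $B^*$ as well, and there are at most $|B^*|$ non-incidental points. Adding (5) gives (6). □

To compare with Theorem 4 of [5], take $m=1$, $c\ge2$ and $K=2k$. The expectation of (6) is then at most $1+o(1)$ times the bound (1) at radius $\gamma\,d_{2k}(q)$, plus $O(\log^4n)$. The black box is used with its own failure probability $\delta$, whereas [5] rebuilds it with $\delta/3$.

For a query with $|B(q,\gamma\,d_{2k}(q))|<c_1k$, our radius is below the radius $d_{c_1k}(q)$ used in [5]. For other queries it can be larger. Corollary 2 below shows that some stretch is unavoidable once the density assumptions are dropped.

### 4.4 Pruning for Large k

Step (C) protects points whose scale is large compared with their distance to the query. By Lemma 1 there are few such points. When $k$ is large we can give them up, and obtain a smaller stretch.

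For $m\ge0$, let $\beta_m>1$ solve $\beta^m(\beta-1)=2$. Thus $\beta_0=3$, $\beta_1=2$ and $\beta_2\approx1.696$.

**THEOREM 2 (LARGE k).** *Fix $m\ge0$ and $\gamma>\beta_m$. Run Algorithms 1 and 2 with $\alpha=\beta_m$ and without step (C). The load is $(m+O(1/\log n))\,n$. For every query, the expected fraction of the $k$ nearest neighbors returned is at least*
$$1-\delta-s/k-1/n.$$
*For $k+s\le K\le n$, the bound (6) holds with probability at least $1-\frac{\delta K}{K-k-s+1}-\frac1n$.*

PROOF. Equation (2) and step (C) were needed only in the last case of Lemma 5. That case concerns followers $p\in B(q,t)$ with $R(p)\ge\alpha^mt$. By (4), they now have $g(p)>(\alpha-1)\alpha^mt=2t$. They are pairwise within $2t$, so by Lemma 1 there are fewer than $s$ of them. Lemma 5 holds for all other points of $B(q,t)$, and the other lemmas are unchanged.

On $\mathcal E$, the proof of Theorem 1(ii) therefore applies to at least $k-s$ of the neighbors. In the proof of (iii), the algorithm stops by stage $\tau$ whenever at most $K-k-s$ of the covered neighbors are missed. Markov's inequality gives the stated probability. □

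## 5. LOWER BOUNDS

### 5.1 Model

**DEFINITION 5. (Black-Box Scheme)** *A scheme sees all distances within $O$, chooses finitely many pairs $(A_j,r_j)$ with $A_j\subseteq O$, and stores arbitrary auxiliary data. The indices $\mathcal G(A_j,r_j)$ are then drawn. The scheme learns about a query only from their lists and by checking data points. It may be randomized.*

Selective hashing and our algorithms are schemes of this kind. In the lower bounds, we let a scheme see all lists for free, without checking their entries.

Hiding a neighbor among equidistant points is a standard device in distance-oracle lower bounds; see Krauthgamer and Lee [10]. Here the neighbor must also be hidden from every index with an unsuitable radius, at $m+1$ different distances in one dataset.

### 5.2 The Threshold Is Exact

**THEOREM 3 (NECESSITY OF ANOTHER COPY).** *Fix $c\ge1$, $\delta\in[0,1/2]$, $m\ge0$, $1\le\gamma<\gamma_m$ and $0\le\rho<2^{-m}$. There is $\sigma>0$ such that, for infinitely many $n$, there are an $n$-point dataset in a tree metric and a radius index with $P_b=0$ with the following property. Suppose that for every query, with probability at least $\pi$, a black-box scheme returns the nearest neighbor at cost at most*
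$$n^\sigma\Big(n^\rho+\big|B(q,c\gamma\,d_1(q))\big|\Big). \tag{7}$$
*Then its expected load is at least*
$$(m+1)\,\frac{\pi-o(1)}{1-\delta}\,n.$$

PROOF. *Parameters.* Put $\alpha=\gamma_m$ if $m\ge1$, and take any $\alpha>\gamma$ if $m=0$. Define
$$t_i=\frac{\alpha^i}{c\alpha+1},\qquad H_i=\max\{1,(c\alpha-1)t_i\},\qquad y_i=c\alpha t_i-H_i.$$
Then $H_0=1$ and $y_i=\min\{c\alpha t_i-1,\,t_i\}\in[-t_i,t_i]$. For $0\le i\le m$ we have $(\alpha-1)t_i\le1$, by (2) when $m\ge1$ and directly when $m=0$. Hence
$$1+y_i=\min\{c\alpha t_i,\,1+t_i\}\ge\alpha t_i=t_{i+1}. \tag{8}$$

Let $1=L_1<\dots<L_h$ be the distinct values among $H_0,\dots,H_m$, so that $h\le m+1$. Choose an integer $a\ge1$ with $a-1\ge\rho(a+1)2^m$, and put $\sigma=1/((a+1)2^{m+1})$. For a large integer $v$, let
$$M_0=1,\qquad M_1=v^a,\qquad M_{j+1}=vM_j^2\ \ (j\ge1),\qquad n=M_h.$$
Since $vM_j=v^{(a+1)2^{j-1}}$ for $j\ge1$, we have $n^\rho\le v^{a-1}$ and $n^\sigma\le\sqrt v$.

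*Data.* Take a rooted tree with leaves at height 0. For $1\le j\le h$, its nodes of tier $j$ are at height $L_j/2$ and have $M_j/M_{j-1}$ children of tier $j-1$. Edge lengths are height differences. The data points are the leaves, which form tier 0. The $M_j$ leaves below a node of tier $j$ form a *$j$-block*.

*Queries.* For each leaf $p$ and each $0\le i\le m$, let $e_i=(t_i-y_i)/2$. Then $0\le e_i\le t_i$ and $e_i<1/2$. At height $e_i$ on the edge above $p$, attach a new branch of length $t_i-e_i$, and call its end $q_{i,p}$. We obtain
$$d(q_{i,p},p)=t_i,\qquad d(q_{i,p},x)=d(p,x)+y_i\quad(x\in O\setminus\{p\}).$$
By (8), $p$ is the only data point at distance less than $t_{i+1}$.

Let $j$ satisfy $L_j=H_i$. Let $U$ be the $j$-block of $p$, and $V$ its $(j-1)$-block. The points of $U\setminus V$ are at distance exactly $c\alpha t_i$ from $q_{i,p}$. The points of $V$ are closer. The points outside $U$ are farther, at distances determined by $i$ and $U$.

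Since $\gamma<\alpha$, the ball in (7) is contained in $V$. So the allowed cost is at most $T=\sqrt v\,(v^{a-1}+M_{j-1})$. If $j=1$, then $T+1\le3\sqrt v\,v^{a-1}$. If $j\ge2$, then $T+1\le3\sqrt v\,M_{j-1}$. In both cases,
$$(T+1)M_{j-1}\le3M_j/\sqrt v. \tag{9}$$

*Radius index.* Each index is independently *dead* with probability $\delta$, and then all its lists are empty. On the query $q=q_{i,p}$, a live index $\mathcal G(A,r)$ lists $A\cap B(q,r)$ if $r<t_{i+1}$, and $A\cap B(q,cr)$ otherwise. On any other query it lists $A\cap B(q,r)$. Lists follow the fixed order of $O$. This satisfies Definition 1 with $P_b=0$.

*Counting.* Fix $i$, all random choices of the scheme, and the set of dead indices. Call $p$ *exposed* if it is stored in a live index with radius in $[t_i,t_{i+1})$.

Consider the queries $q_{i,p}$ for the unexposed points $p$ of one $j$-block $U$. Every index of radius less than $t_{i+1}$ has an empty list. Every other live index has $cr\ge c\alpha t_i$. It therefore lists all its points in $U$, together with outside points determined by $i$ and $U$. Thus all these queries produce the same lists.

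Run the scheme on those lists for at most $T$ checks. Answer each check inside $U$ with $c\alpha t_i$, and each check outside $U$ with its true value. The real execution on $q_{i,p}$ agrees with this run unless the run checks a point in the $(j-1)$-block of $p$. So the scheme can succeed on $p$ only if that block is checked in this run, or $p$ is the output of this run. By (9), at most $3|U|/\sqrt v$ unexposed points of $U$ qualify.

Summing over the blocks and taking expectations gives
$$\pi n\le\mathbb E[\text{number of exposed points}]+3n/\sqrt v.$$
The pairs $(A,r)$ are chosen before the indices are drawn. Hence the expectation on the right is at most $1-\delta$ times the expected load of the indices with radius in $[t_i,t_{i+1})$. These $m+1$ intervals are disjoint, and summing over $i$ completes the proof. □

Tree metrics embed isometrically in $\ell_1$, so the theorem also holds for black-box schemes in that space.

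**COROLLARY 1 (OPTIMAL NUMBER OF COPIES).** *Let $m\ge1$, $\gamma_m<\gamma<\gamma_{m-1}$ and $0\le\rho<2^{1-m}$, and let $\sigma>0$ be sufficiently small. Consider black-box schemes that work for all metrics and all radius indices with $P_b\,n\le n^\rho$, and that return the nearest neighbor within cost (7) with probability at least $1-\delta-o(1)$. Their optimal worst-case expected load is $(m\pm o(1))\,n$, where*
$$m=\left\lceil\log_\gamma\frac{c\gamma+1}{\gamma-1}\right\rceil.$$

PROOF. For the upper bound, apply Theorem 1 with $K=k=1$. By Markov's inequality, $X\le n^{\rho+\sigma}/2$ with probability $1-o(1)$, and then (6) is at most (7). For the lower bound, apply Theorem 3 with $m-1$ in place of $m$. The formula for $m$ follows from (2). □

In particular, for fixed $c$ and $\varepsilon\to0$, the number of copies needed for stretch $1+\varepsilon$ is $(1+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$.

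### 5.3 Stretch Cannot Be Replaced by Rank

The benchmark of [5] has a larger rank $K=c_1k$ and no stretch. No linear load achieves it in the worst case.

**COROLLARY 2.** *Fix $c$, $\delta$, integers $k\le K$, and $\pi>0$. Consider a black-box scheme that outputs at most $k$ points and works for all metrics and all radius indices with $P_b=0$. Suppose that on every query with $|B(q,c\,d_K(q))|=K$, with probability at least $\pi$, it returns one of the $K$ nearest neighbors at cost $o(n)$. Then its worst-case expected load is not $O(n)$.*

PROOF. Take any $\alpha>1$ and define $t_i$ as above. Use the $N$ values $i\ge0$ for which $t_i\le1/(c\alpha-1)$. As $\alpha$ tends to 1, $N$ tends to infinity.

All these values have $H_i=1$, so take a star with $n/K$ leaves and edges of length $1/2$. Attach the queries as before. Replace each leaf, as a data point, by $K$ data points hanging below it at distance $\eta$.

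The query $q_{i,p}$ is at distance $t_i+\eta$ from the $K$ points below $p$, and at distance $c\alpha t_i+\eta$ from all others. For small $\eta>0$, it satisfies $|B(q,c\,d_K(q))|=K$.

Use the same radius index, with $t_{i+1}+\eta$ in place of $t_{i+1}$. Call $p$ exposed if a point below it is in a live index with radius in $[t_i+\eta,t_{i+1}+\eta)$. For unexposed $p$, indices of radius less than $t_{i+1}+\eta$ list nothing, and the other live indices list all their points. As in Theorem 3, the scheme succeeds on at most $o(n)+k$ unexposed leaves.

Each of the $N$ intervals therefore carries expected load at least $(\pi-o(1))\,n/K$. Since $N$ can be any constant, the claim follows. □

## 6. RELATED WORK

Selective hashing [5] is our starting point. Choosing radii from local density, and visiting them in increasing order with early termination, both come from that paper. Its continuity assumptions ensure that the radius of a point covers the queries that need it. We instead use anchors when the stored radii are too small, and truncated lists when they are too large.

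Reductions from approximate nearest neighbor search to radius search begin with Indyk and Motwani [9], and were improved in [6, 7]. Sabharwal, Sharma and Sen [13] obtain a linear number of balls through a generalization of point location in equal balls. Ma and Li [12] obtain linear space with a factor exponential in the dimension. Arthur and Oudot [1] are closest in the type of guarantee. They find the exact nearest neighbor at a cost governed by the number of approximate ones, and they also bucket points by nearest-neighbor distance for reverse queries. Our results concern exact $k$-NN search for all $k$, and determine the leading constant of the load.

Quorum clustering is due to Carmi et al. [3]. Har-Peled and Kumar [8] use it to approximate the $k$-th neighbor distance in sublinear space. Lemma 1 and Theorem 2 rest on the same greedy property as their analysis, but serve to report the neighbors themselves.

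Other methods adapt to the query by working inside the hash functions. They include the LSB-tree [14], multi-level LSH for range reporting [11], confirmation sampling [4] and PUFFINN [2]. The last two give recall guarantees for exact neighbors without density assumptions. These methods need more than the interface of Definition 1, and our lower bounds do not apply to them.

## 7. CONCLUSION

Selective hashing has a guarantee for arbitrary datasets and queries once the benchmark radius is allowed a constant stretch. For a black-box scheme that serves every $k$, the threshold stretch with $m+o(1)$ copies per point is exactly the root of $\gamma^m(\gamma-1)=c\gamma+1$. For large $k$ and average recall, a smaller stretch suffices, and we do not know whether the one in Theorem 2 is optimal. It also remains open to remove the polylogarithmic factor when $c<2-1/\gamma$, and to obtain fast construction and updates at the same thresholds.
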